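\documentclass[12pt, a4paper]{article}

\usepackage{amsfonts, amsmath, amssymb, amsthm}
\usepackage{geometry}
\usepackage{hyperref}
\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{coro}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}

\newcommand{\R}{{\mathbb R}}
\newcommand{\Q}{{\mathbb Q}}
\newcommand{\N}{{\mathbb N}}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\eps}{{\varepsilon}}
\DeclareMathOperator{\diag}{diag}

\title{Completing a square: \\ A short proof that pricing in multi-marginal optimal transport is NP-complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace{-12mm}

\begin{abstract}
We give a short proof of the theorem of Friesecke, Schulz, and V\"ogler that the pricing problem of column generation for symmetric multi-marginal optimal transport (MMOT) is NP-complete. The reduction is from exact cover by 3-sets, and it is verified by expanding a single square. The argument also shows that the problem stays hard for (i) concave objectives, (ii) the repulsive harmonic cost, with the dual state taken from an actual restricted master problem, and (iii) the regularized Coulomb cost in one dimension, with a prescribed potential in place of the dual state.
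\end{abstract}

\section{Introduction} \label{sec:Intro}
Multi-marginal optimal transport (MMOT) leads to linear programs of enormous size. With $N$ equal marginals on $\ell$ sites, a symmetric plan assigns a weight to each of the $\binom{N+\ell-1}{N}$ ways of placing $N$ identical particles on the sites. In many-electron physics \cite{CFK13, BDG12} one would like both $N$ and $\ell$ to be large. Since $\ell$ configurations suffice to build an optimal plan \cite{FV18}, it is natural to look for them one at a time, by column generation. The search for the most promising next configuration is called the pricing problem.

In \cite{FSV21}, Friesecke, Schulz, and V\"ogler introduced a genetic algorithm for this search and proved that its decision version is NP-complete. Their reduction is from the clique problem, and most of the work goes into ruling out several particles on one site. They solve an auxiliary quadratic program by diagonalization, pad the support of a configuration to exactly $N$ sites, compare the induced subgraph with the complete graph, and analyze the case of equality. We know of no other published proof of their theorem. In \cite{AB21}, Altschuler and Boix-Adser\`a obtained a closely related result by counting edges in a multipartite graph. There the interaction depends on the labels of the particles and each particle has its own set of vertices, so multiple occupation does not arise. Recent work on Riesz energies excludes it by definition. In that setting, energy minimization takes polynomial time on the line \cite{Em26a} and is NP-hard in the plane, for the potentials $1/r^2$ \cite{Em26b} and $1/r$ \cite{NE26}.

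Here we prove the theorem of \cite{FSV21} without any of the four steps above. Two observations are enough:
\begin{itemize}
\item If the sites are three-element subsets of a set of size $3N$, and two sites interact through the size of their intersection, then the quadratic form is, up to a constant, the square $|B\lambda-\one|^2$. Here $B$ is the incidence matrix, $\lambda$ lists the occupation numbers, and $\one$ is the vector of ones.
\item The square vanishes precisely at exact covers. A set used twice covers its elements twice, so multiple occupation needs no estimate of its own.
\end{itemize}
The square is a standard device. For binary variables without a particle number constraint it is the exact cover Hamiltonian in Lucas's survey \cite[Section 4.1]{Lu14}, where it is attributed to earlier work; see \cite[Proposition 101]{EHK19} and \cite{EKPZ17} for related hardness results. Our contribution is to notice that it settles the pricing problem at once, and that it leads on to physical pair potentials.

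Notation is fixed in section \ref{sec:MMOT}, and the proof is given in section \ref{sec:NP}. Section \ref{sec:1D}, which is not needed for the main theorem, treats the regularized Coulomb cost.

\section{MMOT, column generation, pricing} \label{sec:MMOT}

{\bf Configurations and costs.} Let $x_1,\ldots,x_\ell\in\R^d$ be distinct sites, let $w$ be a symmetric pair potential, and put $C_{ij}=w(x_i,x_j)$. A configuration of $N$ particles is an element of
$$
  \Lambda=\{\lambda\in\N_0^\ell \,|\, \lambda_1+\ldots+\lambda_\ell=N\}.
$$
It has $\lambda_i\lambda_j$ pairs of particles on the sites $i<j$ and $\binom{\lambda_i}{2}$ pairs on the site $i$. Hence its cost is
\begin{equation} \label{cost}
  c_\lambda=\tfrac12\lambda^TC\lambda-\tfrac12\diag(C)^T\lambda .
\end{equation}

{\bf Column generation.} Given a probability vector $\lambda^*\in\R^\ell$, symmetric MMOT consists in minimizing $\sum_\lambda c_\lambda\alpha_\lambda$ over weights $\alpha_\lambda\ge0$ with $\sum_\lambda\alpha_\lambda\lambda/N=\lambda^*$. The {\it restricted master problem} (RMP) admits only the configurations in a subset $I\subseteq\Lambda$. Its dual reads
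\begin{equation} \label{DRMP}
  \mbox{Maximize } y^T\lambda^* \mbox{ over } y\in\R^\ell
  \mbox{ subject to } \lambda^Ty\le Nc_\lambda \mbox{ for all }\lambda\in I.
\end{equation}

{\bf Pricing.} For a solution $y$ of \eqref{DRMP}, the {\it pricing problem} is
\begin{equation} \label{PP}
  \mbox{Maximize } \lambda^Ty-Nc_\lambda \mbox{ over }\lambda\in\Lambda .
\end{equation}
By \eqref{cost}, its objective equals $\lambda^TV\lambda+a^T\lambda$ with
\begin{equation} \label{special}
  V=-\tfrac N2\,C, \qquad a=y+\tfrac N2\diag(C).
\end{equation}

\section{NP-completeness of the pricing problem} \label{sec:NP}
The {\it Pricing Decision Problem} of \cite{FSV21} allows arbitrary $V$ and $a$. As usual, numerical inputs are understood to be rational and written in binary.

\begin{center}
\begin{minipage}{0.8\textwidth}
{\it PDP: The input consists of $N,\ell\in\N$, $V\in\Q^{\ell\times\ell}$, $a\in\Q^\ell$, and $K\in\Q$. Is $\lambda^TV\lambda+a^T\lambda\ge K$ for some $\lambda\in\Lambda$?}
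\end{minipage}
\end{center}

\noindent
The first assertion below is \cite[Theorem 6.2]{FSV21}.

\begin{thm} \label{T:main}
The PDP is NP-complete. This remains true when $a=0$ and $-V$ is positive semidefinite with entries in $\{0,1,2,3\}$.
\end{thm}

We use one outside fact, the NP-completeness of {\it Exact Cover by 3-Sets} \cite[Problem SP2]{GJ79}. This problem contains three-dimensional matching, which, like the clique problem, is on Karp's original list \cite{Ka72}.

\begin{center}
\begin{minipage}{0.8\textwidth}
{\it X3C: The input consists of natural numbers $N\le\ell$ and distinct three-element sets $S_1,\ldots,S_\ell\subseteq\{1,\ldots,3N\}$. Do some $N$ of these sets cover each element exactly once?}
\end{minipage}
\end{center}

\begin{proof}[Proof of Theorem \ref{T:main}]
The PDP is in NP, with $\lambda$ as certificate.

Given an instance of X3C, let $B\in\{0,1\}^{3N\times\ell}$ be the matrix whose $i$-th column $b_i$ is the indicator vector of $S_i$. Keep $N$ and $\ell$, and compute, in polynomial time,
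$$
  V=-B^TB, \qquad a=0, \qquad K=-3N .
$$
The matrix $-V$ is positive semidefinite with entries $|S_i\cap S_j|$. For every $\lambda\in\Lambda$ the entries of $B\lambda$ add up to $3N$, and therefore
\begin{equation} \label{square}
  |B\lambda-\one|^2 \;=\; |B\lambda|^2-6N+3N \;=\; K-\lambda^TV\lambda .
\end{equation}
Thus $\lambda^TV\lambda\ge K$ if and only if $B\lambda=\one$. The last equation says that the $N$ sets obtained by taking $\lambda_i$ copies of each $S_i$ cover each element exactly once (so none is repeated). Hence the two instances have the same answer.
\end{proof}

All numbers in this reduction are integers of modulus at most $3\ell$, so the PDP is NP-complete in the strong sense. According to \cite[Remark 6.3]{FSV21}, hardness persists for the instances that really occur in column generation, if the cost matrix is chosen suitably. We obtain this with a fixed pair potential, the repulsive harmonic one, which serves as a toy model in density functional theory (see \cite{GKR18}).

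\begin{coro} \label{C:harmonic}
The PDP remains NP-complete for data of the form \eqref{special}, where $w(x,x')=-|x-x'|^2$, the sites lie in $\{0,1\}^{3N}$, and $y$ is the unique solution of \eqref{DRMP} for the uniform marginal and $I=\{Ne_1,\ldots,Ne_\ell\}$, with $e_i$ the standard unit vectors.
\end{coro}

\begin{proof}
Take $x_i=b_i$. The configurations in $I$ have cost zero, so the constraints in \eqref{DRMP} read $y\le0$ and the unique solution is $y=0$. Since $C_{ij}=2b_i^Tb_j-6$, we have $c_\lambda=|B\lambda|^2-3N^2$. By \eqref{square}, the objective in \eqref{PP} is
$$
  3N^2(N-1)-N|B\lambda-\one|^2 .
$$
It reaches the threshold $3N^2(N-1)$ precisely at exact covers.
\end{proof}

\begin{rem} \label{R:clique}
The auxiliary result \cite[Lemma 6.1]{FSV21} states that $\one$ is the unique maximizer of $\sum_{i\neq j}\lambda_i\lambda_j=q^2-|\lambda|^2$ on the hyperplane $\sum_i\lambda_i=q$ in $\R^q$. This amounts to $|\lambda-\one|^2=|\lambda|^2-q$, which is the computation \eqref{square} with the identity matrix in place of $B$. Inserting $B$ turns one step of the earlier proof into the whole proof.

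The clique instances of \cite{FSV21}, which have the extra feature that $V$ is a $0/1$ matrix, can also be checked by one identity. If $V$ is the adjacency matrix of a simple graph and $\lambda\in\Lambda$, expanding $N^2=(\sum_i\lambda_i)^2$ gives
$$
  N(N-1)-\lambda^TV\lambda=\sum_i\lambda_i(\lambda_i-1)+\sum_{i\neq j,\;V_{ij}=0}\lambda_i\lambda_j .
$$
The terms on the right are nonnegative, and they all vanish if and only if $\lambda$ is the indicator vector of an $N$-clique. This is a symmetric counterpart of the edge count in \cite[Lemma 4.4 and Section 5]{AB21}.
\end{rem}

\section{One dimension; regularized Coulomb cost} \label{sec:1D}
The computations in \cite{FSV21} were carried out on the line, with
\begin{equation} \label{Coulomb}
  w(x,x')=\frac{1}{\sqrt{\eps^2+|x-x'|^2}}
\end{equation}
and $\eps=0.1$. The hardness result in that paper does not apply to this potential. We can reach it because the condition $B\lambda=\one$ is linear, and so can be packed into a single equation. The packing is Karp's reduction of exact cover to knapsack \cite{Ka72}.

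\begin{lem} \label{L:digits}
From an instance of X3C one can compute, in polynomial time, distinct integers $z_1,\ldots,z_\ell$ such that a vector $\lambda\in\Lambda$ satisfies $z^T\lambda=0$ if and only if $B\lambda=\one$.
\end{lem}

\begin{proof}
Let $p_k=(N+1)^{k-1}$ for $k=1,\ldots,3N$, and set $z_i=p^T(Nb_i-\one)$. These integers have $O(N\log(N+1))$ bits, and $z^T\lambda=N(p^TB\lambda-p^T\one)$. The vectors $B\lambda$, $\one$, and $b_i$ have entries in $\{0,\ldots,N\}$. Both the equivalence and the distinctness now follow from the uniqueness of expansions in base $N+1$.
\end{proof}

In particular, the choice $V=-zz^T$, $a=0$, $K=0$ shows that the PDP is NP-complete already for matrices of rank one. For the Coulomb potential we get the following.

\begin{thm} \label{T:Coulomb}
Fix a rational $\eps>0$ and let $w$ be given by \eqref{Coulomb}. It is NP-hard to decide, given $N$, distinct sites $x_1,\ldots,x_\ell\in\Q$, a vector $y\in\Q^\ell$, and $K\in\Q$, whether the maximum in \eqref{PP} is at least $K$.
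\end{thm}

The reason is that \eqref{Coulomb} is repulsive harmonic at short distances. A suitable harmonic trap then cancels everything except the square of the center of mass. The link between squared distances, the center of mass, and zero-sum problems was used in \cite[Theorem 14]{CEM18} to prove hardness of a subset selection problem in $\R^3$.

\begin{proof}
Take $z$ from Lemma \ref{L:digits} and put
$$
  M=1+\max_i|z_i|, \qquad h=\frac{1}{4NM^2}, \qquad x_i=\eps hz_i .
$$
By Taylor's theorem, $0\le(1+u)^{-1/2}-1+\tfrac12u\le\tfrac38u^2$ for $u\ge0$. With $u=h^2(z_i-z_j)^2\le4h^2M^2$ this yields
$$
  \eps C_{ij}=1-\tfrac12h^2(z_i-z_j)^2+r_{ij}, \qquad 0\le r_{ij}\le 6h^4M^4=\frac{3h^2}{8N^2}.
$$
For $\lambda\in\Lambda$ we have $\tfrac12\sum_{i,j}\lambda_i\lambda_j(z_i-z_j)^2=N\sum_i\lambda_iz_i^2-(z^T\lambda)^2$. Since $\eps C_{ii}=1$, formula \eqref{cost} becomes
$$
  2\eps c_\lambda=N(N-1)-Nh^2\sum_i\lambda_iz_i^2+h^2(z^T\lambda)^2+R_\lambda,
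  \qquad 0\le R_\lambda\le\tfrac38h^2 ,
$$
where $R_\lambda=\sum_{i,j}\lambda_i\lambda_jr_{ij}$. Choose
$$
  y_i=-\frac{N^2h^2z_i^2}{2\eps}, \qquad K=-\frac{N}{2\eps}\Bigl(N(N-1)+\frac{h^2}{2}\Bigr).
$$
The numbers $x_i$, $y_i$, and $K$ are rational and computable in polynomial time, and
$$
  \lambda^Ty-Nc_\lambda-K=\frac{N}{2\eps}\Bigl(\frac{h^2}{2}-R_\lambda-h^2(z^T\lambda)^2\Bigr).
$$
The right-hand side is positive if the integer $z^T\lambda$ is zero, and negative otherwise. By Lemma \ref{L:digits}, the threshold is reached if and only if an exact cover exists.
\end{proof}

\begin{rem}
In Theorem \ref{T:Coulomb}, unlike in Corollary \ref{C:harmonic}, the vector $y$ is prescribed, and we do not claim that it comes from an RMP. Nor do we claim membership in NP, since the costs are sums of square roots. The sites are exponentially close together, so the theorem says nothing about the grids of fixed mesh size used in \cite{FSV21}.
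\end{rem}

\section{Discussion and conclusions}
The NP-completeness of the pricing problem comes down to the identity \eqref{square}. The proof also locates the difficulty. Our hard instances have a concave objective, so they become convex programs as soon as fractional occupation numbers are allowed. Thus the indivisibility of the particles is by itself enough to make pricing hard.

\end{document}
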